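# A Short Proof that Adam Converges under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Pang (2026) proved that plain vector-form Adam, with bias correction and randomly scaled steps, finds a $(\rho,\epsilon)$-stationary point of a nonsmooth nonconvex objective when the gradient noise has a finite $p$-th moment, $p\in(\frac43,2]$. The leading term of the iteration count is
$$\Delta\rho^{1/2}(G+\sigma)^{\frac{5p}{3p-4}}\,\epsilon^{-\left(\frac{5p}{3p-4}+\frac32\right)}.$$
Existing proofs of this rate bound the discounted regret of an online learner and then apply a conversion theorem. We give a short, self-contained proof with no regret analysis. We square the momentum recursion, divide by Adam's denominator, and observe that the main error term telescopes. The assumptions, algorithm, parameters and output are those of Pang's theorem, and both the constant and the lower-order term are smaller. A variant of the argument recovers the optimal rate for clipped Adam.

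## 1 Introduction

Adam (Kingma and Ba, 2015) is routinely used on objectives that are neither smooth nor convex, and with gradient noise that appears to be heavy-tailed (Zhang et al., 2020). Finite-time guarantees for the unclipped, bias-corrected update in this setting are recent. Liu (2026) obtained one for coordinate-wise Adam, and Pang (2026) for vector-form Adam. Both require $p>4/3$, and both give $\mathcal O(\epsilon^{-13/2})$ iterations at $p=2$.

The two proofs share a plan. They identify Adam with Follow-the-Regularized-Leader (FTRL) on exponentially growing losses, bound its regret on each prefix of the run, and turn these bounds into stationarity by online-to-nonconvex conversion.

Most of the work in Pang's proof is in the regret bound. It introduces clipped copies of the gradients, splits the stability term in two, and sums one part against weights that bias correction makes non-monotone. A calculus argument shows that these weights are unimodal. The resulting bound holds only after a burn-in time, so the early rounds need a separate estimate. This leads to the question we address:

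*Can the guarantee be read directly from Adam's recursions?*

**Our contributions.** We show that it can. Write $m_t$ for Adam's momentum and $r_t$ for its denominator.

- **A one-step inequality in place of the regret analysis.** When $\|m_t\|^2/r_t$ is expanded, its cross term is, in expectation, a multiple of the decrease of the objective, up to an error that telescopes. This gives Theorem 6.1. The inequality holds from the first step and includes bias correction. It needs no comparators, auxiliary clipping or case distinctions.
- **The full convergence theorem.** One application of Cauchy–Schwarz then gives Pang's main theorem, for every $p\in(\frac43,2]$ and every ratio $(1-\beta_1)/(1-\beta_2)\ge1$ (Theorem 6.2). The dependence on the numerical stabilizer is explicit.
- **The known-radius rate.** A modified energy gives Pang's rate for clipped Adam for all $p\in(1,2]$ (Corollary 6.3).

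The supporting estimates are standard. Each is proved in a few lines in the appendix, so no earlier result is used as a black box.

## 2 Related Work

**Adam and online-to-nonconvex conversion.** The conversion is due to Cutkosky et al. (2023), and its version with exponential step scaling to Zhang and Cutkosky (2024). Ahn et al. (2024b) interpreted Adam as FTRL. This view was applied to clipped or damped variants by Ahn and Cutkosky (2024) and Xie et al. (2026). Liu (2025) obtained optimal heavy-tailed rates in expectation from the conversion.

The closest works to ours are Pang (2026), whose theorem we reprove, and Liu (2026). Liu's theorem concerns the coordinate-wise algorithm and an $\ell_1$ criterion, and it allows the wider range $\beta_1<\sqrt{\beta_2}$. For smooth or Hölder-smooth objectives, which we do not consider, see Jin et al. (2026) and Oowada and Iiduka (2026).

**Energy methods and borrowed ingredients.** Squared momentum over the denominator is a known energy for Adam. It appears in continuous time in Belotto da Silva and Gazeau (2020) and Barakat and Bianchi (2021), and for deterministic Adam on smooth losses in Wang et al. (2021). Up to scaling, it is also the dual potential of quadratically regularized FTRL (see Orabona and Pál, 2018).

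Lemma 4.2 is due to Zhang and Cutkosky (2024). The output rule and the variance bound in Lemma 4.3 come from that paper, Ahn and Cutkosky (2024), and Ahn et al. (2024a). The noise bound is that of von Bahr and Esseen (1965). Parts (a) and (d) of Lemma 5.1 appear in Pang (2026). Removing an adaptive denominator by Hölder's inequality follows Ward et al. (2019).

Our contribution is the proof of Theorem 6.1, which connects these ingredients without a regret bound.

## 3 Preliminaries

We use the setting of Pang (2026). All norms are Euclidean.

**Assumption 3.1.** Let $p\in(1,2]$.

- The function $F:\mathbb R^d\to\mathbb R$ is differentiable, $\|\nabla F\|\le G$ everywhere, and $\Delta:=F(x_0)-\inf F<\infty$.
- For all $x,y$, we have $F(y)-F(x)=\int_0^1\langle\nabla F(x+s(y-x)),y-x\rangle\,ds$.
- Conditionally on the query point $x$ and all earlier randomness, the stochastic gradient $g$ has mean $\nabla F(x)$ and satisfies $\mathbb E\|g-\nabla F(x)\|^p\le\sigma^p$.

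Put $H:=G+\sigma$. Minkowski's inequality gives $\mathbb E\|g\|^p\le H^p$, and hence $\mathbb E\|g\|\le H$.

**Definition 3.2.** For $\rho>0$, let
$$\|\nabla F(x)\|^{[\rho]}:=\inf\Big\{\|\mathbb E\nabla F(y)\|+\rho\,\mathbb E\|y-x\|^2\Big\},$$
where the infimum runs over random vectors $y$ with mean $x$. The point $x$ is *$(\rho,\epsilon)$-stationary* if this quantity is at most $\epsilon$.

## 4 From Momentum to Stationarity

This section reduces stationarity to a bound on the momentum. It applies to any method of the form
$$x_t=x_{t-1}-\eta\kappa_tu_{t-1},\qquad g_t=\text{stochastic gradient at }x_t,\qquad t=1,\dots,T.\tag{1}$$
Here $\eta>0$, and each $\kappa_t\sim\mathrm{Exp}(1)$ is independent of the past. The direction $u_t$ is determined by the first $t$ steps, with $u_0=0$ and $\|u_t\|\le U$ for a constant $U$.

### 4.1 Moving averages and the output

Fix $\beta_1\in(0,1)$ and set
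$$\delta:=1-\beta_1,\qquad a_t:=\frac{1-\beta_1}{1-\beta_1^t}=\Big(\sum_{j=0}^{t-1}\beta_1^j\Big)^{-1}.$$
Note that $a_1=1$. The bias-corrected moving average of a sequence $(h_t)$ is
$$\widetilde h_t:=a_t\sum_{s=1}^t\beta_1^{t-s}h_s=(1-a_t)\widetilde h_{t-1}+a_th_t,\qquad \widetilde h_0:=0.\tag{2}$$
The *momentum* is $m_t:=\widetilde g_t$. The *output* is $\widetilde x_\tau$, where $\tau$ is independent of the run and
$$\mathbb P(\tau=t)=\frac{1-\beta_1^t}{T}\quad(1\le t<T),\qquad\mathbb P(\tau=T)=\frac{1-\beta_1^T}{\delta T}.$$
We write $\mathbb E_\tau$ for the average over $\tau$ alone and $\mathbb E$ for the full expectation. Throughout the paper we assume
$$T\ge\frac2\delta\log\frac e\delta.\tag{3}$$

**Lemma 4.1.** *Every sequence satisfies $\mathbb E_\tau\widetilde h_\tau=\frac1T\sum_{t=1}^Th_t$. Moreover, $\mathbb E a_\tau\le2\delta$ and $\sum_{t=1}^Ta_t\le2\delta T$.*

### 4.2 Descent and stationarity

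Random scaling provides a descent inequality without smoothness.

**Lemma 4.2.** $\displaystyle\sum_{t=1}^T\mathbb E\langle g_t,u_{t-1}\rangle\le\Delta/\eta$.

The momentum certifies stationarity, up to the averaged noise and the spread of the recent iterates.

**Lemma 4.3.** $\displaystyle\mathbb E\|\nabla F(\widetilde x_\tau)\|^{[\rho]}\le\mathbb E\|m_\tau\|+4\sigma\delta^{1-1/p}+\frac{2\rho\eta^2U^2}{\delta^2}$.

Appendix A proves these three lemmas.

## 5 Algorithm: Adam

Fix $\beta_2\in[\beta_1,1)$ and a stabilizer $\nu>0$, and set
$$C:=\frac{1-\beta_1}{1-\beta_2}\ge1,\qquad b_t:=\frac{1-\beta_2}{1-\beta_2^t}.$$
*Vector-form Adam* is the method (1) with
$$v_t=b_t\sum_{s=1}^t\beta_2^{t-s}\|g_s\|^2,\qquad r_t=\sqrt{v_t}+\nu,\qquad u_t=\frac{m_t}{r_t},$$
where $v_0=0$ and $r_0=\nu$. This is Pang's algorithm, whose increment $\mathbf z_t$ is our $-\eta u_{t-1}$.

We need four properties of the denominator. They hold however the directions in (1) are chosen, and are proved in Appendix B.

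**Lemma 5.1.** *For every $t\ge1$:*

- (a) $\|m_t\|\le\sqrt C\,r_t$;
- (b) $\|g_t\|\le\sqrt{C/\delta}\;r_t$;
- (c) $d_t:=r_t-(1-a_t)r_{t-1}\ge0$;
- (d) $\mathbb E r_t\le S:=2H(C/\delta)^{\frac1p-\frac12}+\nu$.

By (a), Section 4 applies to Adam with $U=\sqrt C$.

## 6 Energy and Optimization Guarantees

### 6.1 Energy bound under heavy tails

Define the energy $\Phi_t:=\|m_t\|^2/r_t$.

**Theorem 6.1.** *Under Assumption 3.1 and condition (3), Adam satisfies*
$$\mathbb E\Phi_\tau\le\frac{2\Delta}{\eta T}+6C\sqrt\delta\,S.$$

*Proof.* **Part 1. One step.** Square $m_t=(1-a_t)m_{t-1}+a_tg_t$ and divide by $r_t$. Since $(1-a_t)r_{t-1}/r_t=1-d_t/r_t$, we get the identity
$$\Phi_t=\Big(1-\frac{d_t}{r_t}\Big)\Big[(1-a_t)\Phi_{t-1}+2a_t\langle g_t,u_{t-1}\rangle\Big]+\frac{a_t^2\|g_t\|^2}{r_t}.$$
Lemma 5.1 gives $d_t\ge0$, $\|u_{t-1}\|\le\sqrt C$ and $\|g_t\|/r_t\le\sqrt{C/\delta}$. As $C\ge1$, it follows that
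$$\Phi_t\le(1-a_t)\Phi_{t-1}+a_th_t,\qquad h_t:=2\langle g_t,u_{t-1}\rangle+\frac C{\sqrt\delta}\big(2d_t+a_t\|g_t\|\big).\tag{4}$$

**Part 2. Summation.** Comparing (4) with (2) gives $\Phi_t\le\widetilde h_t$ by induction. Hence $\mathbb E\Phi_\tau\le\frac1T\sum_{t=1}^T\mathbb Eh_t$ by Lemma 4.1.

The inner products in $h_t$ contribute at most $2\Delta/(\eta T)$, by Lemma 4.2. The terms $d_t$ telescope: since $a_1=1$,
$$\mathbb E\sum_{t=1}^Td_t=\mathbb E\Big[r_T+\sum_{t=2}^Ta_tr_{t-1}\Big]\le S\sum_{t=1}^Ta_t\le2\delta TS.\tag{5}$$
Finally, $\mathbb E\sum_ta_t\|g_t\|\le2\delta TS$, because $\mathbb E\|g_t\|\le H\le S$. These last two sums together contribute at most $(C/\sqrt\delta)\cdot6\delta S$. ∎

### 6.2 Convergence guarantee

**Theorem 6.2 (Pang's theorem, with explicit constants).** *Let Assumption 3.1 hold with $p\in(\frac43,2]$. Fix $\rho>0$, $0<\epsilon<G+\sigma$, $C\ge1$ and $\nu>0$. Run Adam with*
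$$1-\beta_1=\delta=\Big(\frac\epsilon{G+\sigma}\Big)^{\frac{4p}{3p-4}},\qquad1-\beta_2=\frac\delta C,\qquad\eta=\frac\delta C\sqrt{\frac\epsilon\rho},$$
*for any number of steps*
$$T\ge\max\Big\{\frac2\delta\log\frac e\delta,\ \ \Delta\rho^{1/2}(G+\sigma)^{\frac{5p}{3p-4}}\epsilon^{-\left(\frac{5p}{3p-4}+\frac32\right)}\Big\}.$$
*Then*
$$\mathbb E\|\nabla F(\widetilde x_\tau)\|^{[\rho]}\le\big(6+6C^{1/p}\big)\epsilon+3\sqrt C\,\delta^{1/4}\nu.$$
*In particular, the right side is at most $(6+9C^{1/p})\epsilon$ for every $\nu\le G+\sigma$.*

*Proof.* The choice of $\delta$ means that $H\delta^{3/4-1/p}=\epsilon$. Therefore
$$\delta^{1/4}S=2C^{\frac1p-\frac12}\epsilon+\delta^{1/4}\nu\ge2\epsilon.$$
The second condition on $T$ reads $T\ge\Delta\rho^{1/2}\delta^{-5/4}\epsilon^{-3/2}$, so $2\Delta/(\eta T)\le2C\delta^{1/4}\epsilon\le C\sqrt\delta\,S$. Theorem 6.1 now gives $\mathbb E\Phi_\tau\le7C\sqrt\delta\,S$. By Cauchy–Schwarz and Lemma 5.1(d),
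$$\mathbb E\|m_\tau\|\le\sqrt{\mathbb E\Phi_\tau\cdot\mathbb Er_\tau}\le3\sqrt C\,\delta^{1/4}S=6C^{1/p}\epsilon+3\sqrt C\,\delta^{1/4}\nu.$$
The other two terms in Lemma 4.3 are $4\sigma\delta^{1-1/p}\le4\epsilon$ and $2\rho\eta^2C/\delta^2=2\epsilon/C\le2\epsilon$. The last claim follows from $\delta^{1/4}H\le\epsilon$ and $\sqrt C\le C^{1/p}$. ∎

**Comparison with the original statement.** We check that this contains the convergence theorem in Section 6.2 of Pang (2026).

- *Parameters.* Our $C$ is Pang's $C(\beta)$. The values of $\beta_1,\beta_2$ and the law of $\tau$ are the same. Pang sets $\eta=D\delta^{-1/4}$ with $D=\delta^{5/4}\epsilon^{1/2}/(C\rho^{1/2})$, which is our $\eta$.
- *Accuracy.* Pang's bound is $\big(8+C(R)+2C(R)C^{1/p-1/2}\big)\epsilon$, where by definition $C(R)\ge\frac12+\frac{2\sqrt{\beta_2}}{\beta_1}C+\sqrt8$. Thus $C(R)\ge2C+3\ge\frac92\sqrt C$, and that bound exceeds $(6+9C^{1/p})\epsilon$.
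- *Stabilizer.* Pang regards $\nu$ as small and omits it from the statement. Keeping it in that proof adds at least $C(R)\delta^{1/4}\nu$, which exceeds our additional term for every $\nu>0$.
- *Iterations.* The leading terms agree, and equal $\Delta\rho^{1/2}(G+\sigma)^5\epsilon^{-13/2}$ at $p=2$. Apart from a logarithm common to both bounds, the lower-order term has exponent $\frac{4p}{3p-4}$ in $(G+\sigma)/\epsilon$ here and $\frac{8p-4}{3p-4}$ there.

### 6.3 The clipped method

Pang also treats Adam with its increment clipped to a known radius $D$. The same approach recovers that rate. The proof is in Appendix C and is not needed for Theorem 6.2.

**Corollary 6.3.** *Let Assumption 3.1 hold with $p\in(1,2]$, and fix $\rho,\epsilon,C,\nu$ as above. Set*
$$1-\beta_1=\delta=(\epsilon/H)^{\frac p{p-1}},\qquad1-\beta_2=\delta/C,\qquad D=\delta\sqrt{\epsilon/\rho},\qquad\eta=D/\sqrt\delta.$$
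*Run (1) with $\eta u_t$ equal to $\eta m_t/r_t$ clipped to norm at most $D$. If (3) holds and $T\ge\Delta\rho^{1/2}H^{\frac p{p-1}}\epsilon^{-(\frac p{p-1}+\frac32)}$, then*
$$\mathbb E\|\nabla F(\widetilde x_\tau)\|^{[\rho]}\le\Big(7+14C^{\frac1p+\frac12}+\frac{7C\nu}H\Big)\epsilon.$$

## 7 Conclusion and Discussion

The convergence of plain vector-form Adam under heavy-tailed noise follows from inequality (4) and standard estimates. Bias correction enters the energy bound through the coefficients $a_t$, and only their sum has to be controlled.

**The threshold $p=4/3$.** The proof shows where this value arises. For large $T$, the bound on the momentum is of order $\delta^{1/4}S$. Heavy tails make $S$ of order $\delta^{1/2-1/p}$. The product tends to zero with $\delta$ exactly when $p>4/3$.

**An open question.** We have not improved the leading exponent, and we prove no lower bound. Whether plain Adam can attain the clipped rate, as Pang (2026) and Liu (2026) ask, is not settled here.

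## Appendix A. Proofs for Section 4

**Proof of Lemma 4.1.** The product $a_t\mathbb P(\tau=t)$ equals $\delta/T$ for $t<T$ and $1/T$ for $t=T$. So the coefficient of $h_s$ in $\mathbb E_\tau\widetilde h_\tau$ is
$$\frac1T\Big(\delta\sum_{t=s}^{T-1}\beta_1^{t-s}+\beta_1^{T-s}\Big)=\frac1T,$$
and also $\mathbb Ea_\tau\le\delta+1/T\le2\delta$.

Since $1/a_t\ge t\beta_1^t$, we have $a_t=\delta+\beta_1^ta_t\le\delta+1/t$. Hence $\sum_ta_t\le\delta T+1+\log T$. The ratio $(1+\log T)/T$ decreases for $T\ge1$. At $T=2L/\delta$ with $L=\log(e/\delta)$, it equals $\delta(L+\log(2L))/(2L)\le\delta$. ∎

**Proof of Lemma 4.2.** Condition on the first $t-1$ steps and let $f(s)=F(x_{t-1}-s\eta u_{t-1})$, whose derivative is bounded. The function $e^{-s}$ is both the tail and the density of $\kappa_t$, so Fubini's theorem gives
$$\mathbb E[f(\kappa_t)-f(0)]=\int_0^\infty f'(s)e^{-s}\,ds=\mathbb Ef'(\kappa_t).$$
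Since $g_t$ is unbiased, this says $\mathbb E[F(x_t)-F(x_{t-1})]=-\eta\,\mathbb E\langle g_t,u_{t-1}\rangle$. Sum over $t$. ∎

**Proof of Lemma 4.3.** Let $\xi_s=g_s-\nabla F(x_s)$. In Definition 3.2 take $y=x_{t-k}$ with probability $a_t\beta_1^k$, for $0\le k<t$. Its mean is $\widetilde x_t$, and its variance is at most its mean squared distance from $x_t$. Thus
$$\|\nabla F(\widetilde x_t)\|^{[\rho]}\le\|m_t\|+a_t\Big\|\sum_{s=1}^t\beta_1^{t-s}\xi_s\Big\|+\rho\sum_{k=0}^{t-1}a_t\beta_1^k\|x_t-x_{t-k}\|^2.\tag{6}$$

*Noise.* Let $w$ be a fixed vector, $\xi$ a centered random vector, and $\zeta=\xi-\xi'$ with $\xi'$ an independent copy of $\xi$. Then
$$\mathbb E\|w+\xi\|^p\le\mathbb E\,\frac{\|w+\zeta\|^p+\|w-\zeta\|^p}2\le\mathbb E\big(\|w\|^2+\|\zeta\|^2\big)^{p/2}\le\|w\|^p+2^p\,\mathbb E\|\xi\|^p.$$
The first step uses Jensen's inequality and the symmetry of $\zeta$. The second uses the parallelogram law and the concavity of $z^{p/2}$. The third uses the subadditivity of $z^{p/2}$ and Minkowski's inequality.

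Applying this conditionally, one summand at a time, gives $\mathbb E\|\sum_s\beta_1^{t-s}\xi_s\|^p\le(2\sigma)^p/\delta$. So the middle term of (6) has expectation at most $2\sigma\delta^{-1/p}a_t$.

*Spread.* A sum of $k$ independent $\mathrm{Exp}(1)$ variables has second moment $k(k+1)$. Hence $\mathbb E\|x_t-x_{t-k}\|^2\le\eta^2U^2k(k+1)$. The weights $a_t\beta_1^k$ form the geometric law $\delta\beta_1^k$ conditioned on $k<t$, and this conditioning can only lower the mean of an increasing function. Therefore
$$\sum_{k=0}^{t-1}a_t\beta_1^kk(k+1)\le\sum_{k\ge0}\delta\beta_1^kk(k+1)=\frac{2\beta_1}{\delta^2}\le\frac2{\delta^2}.$$

Now take $t=\tau$ in (6) and use $\mathbb Ea_\tau\le2\delta$. ∎

## Appendix B. Proof for Section 5

**Proof of Lemma 5.1.** The definitions and $\beta_1\le\beta_2$ give
$$\delta/C\le b_t\le a_t\le Cb_t,\qquad v_t=(1-b_t)v_{t-1}+b_t\|g_t\|^2.$$

(a) By Jensen's inequality, $\|m_t\|^2\le a_t\sum_s\beta_1^{t-s}\|g_s\|^2\le Cv_t$.

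(b) We have $v_t\ge b_t\|g_t\|^2\ge(\delta/C)\|g_t\|^2$.

(c) We have $v_t\ge(1-b_t)v_{t-1}\ge(1-a_t)^2v_{t-1}$. Take square roots and add $\nu\ge(1-a_t)\nu$.

(d) By the subadditivity of $z^{p/2}$ and the bound $jp/2\ge\lfloor j/2\rfloor$,
$$\mathbb Ev_t^{p/2}\le H^pb_t^{p/2}\sum_{j=0}^{t-1}\beta_2^{\lfloor j/2\rfloor}\le2H^pb_t^{p/2-1}\le2H^p(C/\delta)^{1-p/2}.$$
Conclude with $\mathbb E\sqrt{v_t}\le(\mathbb Ev_t^{p/2})^{1/p}$. ∎

## Appendix C. Proof for Section 6.3

**Proof of Corollary 6.3.** Here $u_t=\Pi(m_t/r_t)$, where $\Pi$ is the projection onto the ball of radius $U=\sqrt\delta$. Replace the energy by
$$\Psi_t:=\max_{\|u\|\le\sqrt\delta}\big\{2\langle m_t,u\rangle-r_t\|u\|^2\big\}\ \ge\ 2\sqrt\delta\,\|m_t\|-\delta r_t.$$
The maximum is attained at $u_t$. Using $u_t$ as a candidate for $\Psi_{t-1}$, together with $d_t\ge0$, gives
$$\Psi_t\le(1-a_t)\Psi_{t-1}+2a_t\langle g_t,u_t\rangle.$$
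This is the be-the-leader step familiar from online learning.

Let $w=m_{t-1}/r_{t-1}$ and $\theta=1-d_t/r_t\in[0,1]$. Then $u_{t-1}=\Pi(w)$ and $u_t=\Pi(\theta w+a_tg_t/r_t)$. The map $\Pi$ is nonexpansive, and
$$\|\Pi(w)-\Pi(\theta w)\|=\min\{\|w\|,U\}-\min\{\theta\|w\|,U\}\le(1-\theta)U.$$
Hence $\|u_t-u_{t-1}\|\le(a_t\|g_t\|+\sqrt\delta\,d_t)/r_t$.

The relations in Appendix B give
$$a_t\|g_t\|^2\le C\big(v_t-(1-a_t)^2v_{t-1}\big)\le2Cr_td_t,$$
where the last step factors the difference of squares. With Lemma 5.1(b), we obtain $2\langle g_t,u_t-u_{t-1}\rangle\le(4C+2\sqrt C)d_t\le6Cd_t$.

So $\Psi_t$ satisfies the recursion in (4) with $h_t=2\langle g_t,u_{t-1}\rangle+6Cd_t$. Lemmas 4.1 and 4.2 and inequality (5) give $\mathbb E\Psi_\tau\le2\Delta/(\eta T)+12C\delta S$. The lower bound on $\Psi_t$ then yields
$$\mathbb E\|m_\tau\|\le\frac\Delta{DT}+7C\sqrt\delta\,S.$$
For the stated parameters, $\Delta/(DT)\le\epsilon$ and $\sqrt\delta\,S\le(2C^{1/p-1/2}+\nu/H)\epsilon$. The other two terms in Lemma 4.3 are at most $4\epsilon$ and $2\epsilon$. ∎
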